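# A short proof of the error formula for Stochastic Force Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic Force Inference fits a force field to a Brownian trajectory and predicts its own squared relative error, $N_b/2\hat I_b$, from the number of parameters and the inferred information. Frishman and Ronceray derived this formula by expanding the inverse square root of a random Gram matrix and bounding the remainder on typical trajectories. We give a proof that avoids the expansion. After multiplication by the square root of the Gram matrix, the error has exactly known mean and covariance, and a pathwise inequality removes this factor. One Gaussian integral then controls all trajectories, typical or not. The proof recovers the original rates for the bias and the full covariance, with explicit constants at finite duration, and extends to inhomogeneous diffusion.

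---

A force inferred from the motion of a colloid, a protein or a cell is useful only if its uncertainty is known. The difficulty is that the noise enters the inference twice. It corrupts the displacements from which the force is read, and it decides where the force is sampled. The error is therefore a noise integral divided by a normalization that depends on the same noise.

Frishman and Ronceray computed the statistics of this error for their method, Stochastic Force Inference (SFI) [1]. Their article has no numbered theorems. We take as its main theorem the result that its Appendix C identifies as central, restated in Eq. (4) below. Their derivation, reproduced in Ref. [2], treats the normalization as a perturbation, and replaces its random size by a deterministic bound on typical trajectories. Later work uses scaling arguments, with a detailed analysis for linear forces [3]. In statistics, upper bounds of the right order are known for one-dimensional diffusions, with unspecified constants [4]. Sharp mean-squared errors for time series are obtained through negative moments of the Gram matrix, which require substantial work of their own [5,6].

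Here we prove the theorem without estimating any negative power of this matrix. We first identify a weighted error whose moments are exact (Sec. I). We then remove the weight to obtain the bias, the covariance and the self-consistent error estimate (Sec. II). The same argument applies to multiplicative noise (Sec. III). The complete proof is in Appendix A.

We consider a steady-state solution in $\mathbb R^d$ of

$$
dx=F(x)\,dt+\sqrt{2D}\,d\xi , \tag{1}
$$

observed for $0\le t\le\tau$. Here $\xi$ is a standard Wiener process, and $D$ is constant and positive definite until Sec. III. The force is square integrable under the stationary law $P$. Brackets denote averages over trajectories, and stochastic integrals follow the Itô convention. We write $|\cdot|$ for the Euclidean norm of a vector or array, and $\|\cdot\|$ for the operator norm.

## I. The noise content of the inferred force

Fix basis functions $b=(b_1,\dots,b_{n_b})$, linearly independent in $L^2(P)$. Their stationary and empirical Gram matrices are

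$$
B=\int bb^{T}\,dP,\qquad \hat B=\frac1\tau\int_0^\tau bb^{T}(x_t)\,dt .
$$

The corresponding orthonormal bases are $c=B^{-1/2}b$ and $\hat c=\hat B^{-1/2}b$. The SFI coefficients, and the projections of the true force that they estimate, are

$$
\hat F_{\mu\alpha}=\frac1\tau\int_0^\tau \hat c_\alpha\,dx_\mu,\qquad
F^\tau_{\mu\alpha}=\frac1\tau\int_0^\tau \hat c_\alpha F_\mu\,dt . \tag{2}
$$

The factor $\hat B^{-1/2}$ is understood to stand outside the stochastic integral. We do not assume that $F$ lies in the span of the basis. By Eq. (1), the dimensionless error is

$$
Y_{\mu\alpha}=\sqrt{\frac\tau2}\,D^{-1/2}_{\mu\nu}\big(\hat F_{\nu\alpha}-F^\tau_{\nu\alpha}\big)
=\frac1{\sqrt\tau}\int_0^\tau\hat c_\alpha\,d\xi_\mu , \tag{3}
$$

with repeated indices summed. We regard $Y$ as a vector with $N_b=dn_b$ components, on which $n_b\times n_b$ matrices act through the index $\alpha$.

The result of Ref. [1], written there for $W=\sqrt{2/\tau}\,Y$, is

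$$
\langle W_{\mu\alpha}\rangle=O(\tau^{-1}),\qquad
\langle W_{\mu\alpha}W_{\nu\beta}\rangle=\frac2\tau\,\delta_{\mu\nu}\delta_{\alpha\beta}+O(\tau^{-3/2}). \tag{4}
$$

It rests on the assumption that time averages converge at the rate $\tau^{-1/2}$. This is expressed in Ref. [1] as $\Delta=O(\tau^{-1/2})$, where $\Delta=B^{1/2}\hat B^{-1/2}-1$.

The simplest case is the fit of a constant force, $b=1$. Then $Y=\xi_\tau/\sqrt\tau$ is a standard Gaussian vector, and Eq. (4) holds without remainders. For a general basis, its first two moments remain exact provided that we weight the error. Define

$$
A=B^{-1/2}\hat B^{1/2},\qquad X=AY,\qquad\text{so that}\qquad
X_{\mu\alpha}=\frac1{\sqrt\tau}\int_0^\tau c_\alpha\,d\xi_\mu . \tag{5}
$$

The random normalization has cancelled. The Itô isometry therefore gives, at every duration,

$$
\langle X\rangle=0,\qquad \langle X\otimes X\rangle=1 . \tag{6}
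$$

It remains to compare $Y$ with $X$. Reference [1] in effect writes $Y-X=(A^{-1}-1)X$, whose coefficient diverges when $\hat B$ is nearly singular. We write $Y-X=(1-A)Y$. This coefficient has no singularity, and is bounded by a constant times $|\hat B-B|$ on every trajectory.

## II. The error of stochastic force inference

Let $\lambda_B$ be the smallest eigenvalue of $B$, and set

$$
Q=AA^T=B^{-1/2}\hat BB^{-1/2},\qquad
\eta=\frac{|\hat B-B|}{\lambda_B},\qquad
\ell=\|\log Q\|,
$$

with $\ell=\infty$ if $Q$ is singular. Both $\eta$ and $\ell$ vanish when the time average equals the stationary average. We denote their root mean squares by $\varepsilon=\langle\eta^2\rangle^{1/2}$ and $L=\langle\ell^2\rangle^{1/2}$.

**Theorem.** *Let $m=9N_b(1+L)$. At any duration for which $\varepsilon$ and $L$ are finite,*

$$
|\langle Y\rangle|\le\varepsilon\sqrt m,\qquad
|\langle Y\otimes Y\rangle-1|\le3\varepsilon m,\qquad
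\big|\langle|Y|^2\rangle-N_b\big|\le\varepsilon m . \tag{7}
$$

*Suppose that*

- **(H1)** $\varepsilon=O(\tau^{-1/2})$;
- **(H2)** *$L$ is finite for one duration $\tau_0$.*

*Then $L$ stays bounded as $\tau\to\infty$, and Eq. (4) holds.*

Condition (H1) is the convergence of time averages assumed in Ref. [1]. It holds whenever the products $b_\alpha b_\beta$ have absolutely integrable autocovariances. Condition (H2) is weaker than the finiteness of $\langle\|\Delta\|^2\rangle$, which Ref. [1] uses to bound the bias. For polynomial and Fourier bases, it holds as soon as $F$ has a finite fourth moment (Appendix C).

Reference [1] leaves open the precise sense in which $\Delta$ is small, so Appendix B treats two other readings. Equation (4) follows from $\langle\|\Delta\|^2\rangle=O(1/\tau)$ alone. It also follows from (H1) alone if the averages are restricted to typical trajectories.

The self-consistent error estimate is an immediate consequence. The inferred information is $\hat I_b=\frac\tau4\hat F_{\mu\alpha}D^{-1}_{\mu\nu}\hat F_{\nu\alpha}$, so the squared relative error is exactly

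$$
\frac{(\hat F-F^\tau)_{\mu\alpha}D^{-1}_{\mu\nu}(\hat F-F^\tau)_{\nu\alpha}}{\hat F_{\mu\alpha}D^{-1}_{\mu\nu}\hat F_{\nu\alpha}}
=\frac{N_b}{2\hat I_b}\cdot\frac{|Y|^2}{N_b}. \tag{8}
$$

By Eq. (7), the mean of the last factor differs from $1$ by at most $9(1+L)\varepsilon=O(\tau^{-1/2})$.

Reference [1] also remarks that $\hat I_b$ overestimates $I_b^\tau=\frac\tau4F^\tau_{\mu\alpha}D^{-1}_{\mu\nu}F^\tau_{\nu\alpha}$ by $N_b/2$. This is true when the basis contains the force, $F_\mu=F_{\mu\alpha}c_\alpha$. In that case Eq. (2) gives

$$
\hat I_b-I^\tau_b=f\cdot X+\tfrac12|Y|^2,\qquad f_{\mu\alpha}=\sqrt{\tau/2}\,D^{-1/2}_{\mu\nu}F_{\nu\alpha}.
$$

The first term has mean zero and variance $2\langle I_b^\tau\rangle$. The second has mean $N_b/2+O(\tau^{-1/2})$.

Unlike Eqs. (4) and (8), this remark can fail for an incomplete basis. Take $d=1$, $F=-x$, $D=1$ and $b=1$. Then $\hat I_b=(x_\tau-x_0)^2/4\tau$ has mean tending to $0$, whereas $I_b^\tau=(\int_0^\tau x\,dt)^2/4\tau$ has mean tending to $1/2$.

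## III. Inhomogeneous diffusion

Now let $dx=\Phi(x)\,dt+\sqrt{2D(x)}\,d\xi$, where $D(x)\le\bar D$ for a constant positive definite matrix $\bar D$. Such a bound also enters the drift error estimate of Ref. [1]. Equation (2), with $\Phi$ in place of $F$, defines $\hat\Phi$ and $\Phi^\tau$.

Normalize $Y$ with $\bar D$. This replaces $d\xi$ by $\sigma\,d\xi$ in Eqs. (3) and (5), where $\sigma=\bar D^{-1/2}D(x)^{1/2}$ satisfies $\|\sigma\|\le1$. The covariance of $X$ becomes $\int(\sigma\sigma^T)_{\mu\nu}c_\alpha c_\beta\,dP$.

The only other property of the noise used in Appendix A is that the quadratic variation of $\theta\cdot X$ is at most $|A^T\theta|^2$. This still holds because $\|\sigma\|\le1$. Under (H1) and (H2), the bias is thus $O(1/\tau)$, and

$$
\big\langle(\hat\Phi-\Phi^\tau)_{\mu\alpha}(\hat\Phi-\Phi^\tau)_{\nu\beta}\big\rangle
=\frac2\tau\int D_{\mu\nu}\,c_\alpha c_\beta\,dP+O(\tau^{-3/2}). \tag{9}
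$$

## IV. Discussion

We have derived the error statistics of SFI from the exact moments of a weighted error. The shortest earlier argument that we know is the original one [1], with which we share the Itô isometry for the stationary basis. That argument goes on to expand the inverse normalization, estimate the bias separately, and bound a four-index remainder containing double stochastic integrals.

All these steps are replaced here by the pathwise comparison of Appendix A 1. If one grants a deterministic bound on the normalization error, as the original covariance calculation does, this comparison is the entire proof. The rest of Appendix A removes that concession, which is needed because a Brownian path can remain in a small region for the whole observation.

The usual way to make such an expansion rigorous is to bound negative moments of the Gram matrix [5,6]. We bypass this step, and Appendix C gives a case covered by our theorem in which all negative moments are infinite. Some control of degeneracy is nevertheless to be expected. For general discrete-time martingales with several regressors, the squared self-normalized error can grow linearly with the duration [7].

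The individual tools are classical. The integral in Appendix A 2 is an instance of the method of mixtures of Robbins and Siegmund [8]. Its use with slowly decaying weights, to bound self-normalized moments by logarithms of the normalization, is due to de la Peña, Klass and Lai [9]; see Ref. [10] for the multivariate theory. The square-root estimate in Appendix A 1 is a standard matrix inequality [11]. We prove the forms that we need. Our contribution is to reverse the comparison between $X$ and $Y$, so that a crude moment bound yields the exact leading covariance together with its rate of convergence.

We have restricted attention to the error caused by dynamical noise. The capacity interpretation in Ref. [1], and its treatments of entropy production, diffusion inference and measurement noise, are separate results that we do not rederive.

### Material and methods

Appendices A and B use two facts of stochastic calculus [12]. Let $M=\int_0^\tau h\cdot d\xi$, with $h$ progressively measurable, and suppose that its quadratic variation $V=\int_0^\tau|h|^2dt$ has finite mean.

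1. The Itô isometry holds: $\langle M\rangle=0$ and $\langle M^2\rangle=\langle V\rangle$.
2. A positive local martingale is a supermartingale, so $\langle e^{M-V/2}\rangle\le1$.

Appendix C, which checks (H2) in examples and is not part of the proof of the theorem, also uses Girsanov's theorem.

---

## Appendix A: Bias and covariance of the inference error

This Appendix proves the theorem. We abbreviate $N=N_b$.

### 1. A pathwise comparison

Let $u$ and $v$ be eigenvectors of $\hat B$ and $B$, with eigenvalues $\hat\lambda$ and $\lambda$. Then

$$
u\cdot(\hat B^{1/2}-B^{1/2})v=\frac{u\cdot(\hat B-B)v}{\hat\lambda^{1/2}+\lambda^{1/2}} .
$$

Summing squares over two orthonormal eigenbases gives $|\hat B^{1/2}-B^{1/2}|\le|\hat B-B|/\sqrt{\lambda_B}$. Hence $\|A-1\|\le\eta$. We also have $\|A^TA-1\|=\|Q-1\|\le\eta$, by the definition of $Q$.

With $a=\|A\|$, it follows that $(1+a)\|A-1\|\le3\eta$. This is immediate for $a\le2$. For $a>2$, the left side is at most $(1+a)^2\le3(a^2-1)\le3\eta$.

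Since $X=AY$ and $X\otimes X-Y\otimes Y=(X-Y)\otimes X+Y\otimes(X-Y)$, we obtain

$$
|X-Y|\le\eta|Y|,\qquad
|X\otimes X-Y\otimes Y|\le3\eta|Y|^2,\qquad
\big||X|^2-|Y|^2\big|\le\eta|Y|^2 . \tag{A1}
$$

If $\eta$ had a deterministic bound $\eta_0=O(\tau^{-1/2})$, we would be done. The last inequality would give $\langle|Y|^2\rangle\le N/(1-\eta_0)$, and averaging the first two would give Eq. (4).

In general, we average Eq. (A1) using Eq. (6) and the Cauchy–Schwarz inequality. This proves Eq. (7), provided that

$$
\langle|Y|^4\rangle^{1/2}\le m . \tag{A2}
$$

### 2. The fourth moment

For a fixed $\theta\in\mathbb R^N$, the stochastic integral $\theta\cdot X$ has quadratic variation $|A^T\theta|^2$. Thus

$$
\big\langle e^{\theta\cdot X-|A^T\theta|^2/2}\big\rangle\le1 . \tag{A3}
$$

We integrate this inequality against $p(\theta)=(1+|\theta|^2/2N)^{-N}$. The total mass of $p$ is $\pi^{N/2}K$, where $K=(2N)^{N/2}\Gamma(N/2)/\Gamma(N)\le2e^{N/2}$ by Stirling's bounds.

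On each trajectory, substitute $z=A^T\theta$. Then $\theta\cdot X=z\cdot Y$, and the Jacobian is $(\det Q)^{-d/2}\ge e^{-N\ell/2}$. Moreover $|\theta|^2\le e^\ell|z|^2$, so $p(\theta)\ge e^{-N\ell}p(z)\ge e^{-N\ell-|z|^2/2}$. By Tonelli's theorem,

$$
\pi^{N/2}K\ \ge\ \Big\langle e^{-3N\ell/2}\int e^{z\cdot Y-|z|^2}\,dz\Big\rangle
=\pi^{N/2}\big\langle e^{|Y|^2/4-3N\ell/2}\big\rangle .
$$

The variable $U=K^{-1}e^{|Y|^2/4-3N\ell/2}$ therefore has mean at most $1$. Since $\log U\le\sqrt U$,

$$
|Y|^2\le4\log K+6N\ell+4\sqrt U .
$$

The root mean square of the right side is at most $4\log2+2N+6NL+4\le m$. This proves Eq. (A2), and hence Eq. (7).

### 3. Long trajectories

Let $\tau\ge\tau_0$, and let $\ell_0$ be the value of $\ell$ for the initial segment of duration $\tau_0$. The eigenvalues of $Q$ lie in $[1-\eta,1+\eta]$. They are also at least $(\tau_0/\tau)e^{-\ell_0}$, because the matrix $\tau Q=\int_0^\tau cc^Tdt$ increases with $\tau$.

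Using the first lower bound when $\eta\le1/2$, and the second otherwise, we get

$$
\ell\le\ell_0+2\eta\,[1+\log(\tau/\tau_0)] .
$$

Under (H1) and (H2), it follows that $L(\tau)\le L(\tau_0)+o(1)$. The right sides in Eq. (7) are then $O(\tau^{-1/2})$, which gives Eq. (4). ∎

## Appendix B: Other forms of the convergence assumption

Here we show that the result does not depend on reading the assumption of Ref. [1] as (H1) and (H2). For each $\tau$, let $\Omega$ be an event on which $\hat B$ is invertible. On $\Omega$, set $Y'=Y$ and $u=\min(1,\eta)$. Outside $\Omega$, set $Y'=0$ and $u=1$.

**Claim.** *If $\langle u^2\rangle=O(1/\tau)$ and $\langle\ell^2\mathbf 1_\Omega\rangle=O(1)$, then Eq. (4) holds with $Y'$ in place of $Y$.*

*Proof.* Stop the integrals defining $X$ and $Q$ if $\|\tau^{-1}\int_0^tcc^Tds\|$ reaches $2$ before time $\tau$. Call the results $X'$ and $Q'$, so that $0\le Q'\le2$. The isometry gives

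$$
\langle X'\rangle=0,\qquad \langle X'_{\mu\alpha}X'_{\nu\beta}\rangle=\delta_{\mu\nu}\langle Q'_{\alpha\beta}\rangle .
$$

The fourth moment of $X'$ is bounded, because the analogue of Eq. (A3) gives $\langle e^{\theta\cdot X'}\rangle\le e^{|\theta|^2}$. That of $Y'$ is bounded by Appendix A 2, with $\mathbf 1_\Omega$ inserted in Eq. (A3).

If $u<1$, then $\Omega$ occurs and nothing is stopped, so $X'=AY'$ and $Q'=Q$. Consequently

$$
\|Q'-1\|\le u,\qquad |X'-Y'|\le u\,(|X'|+|Y'|).
$$

Both inequalities also hold trivially when $u=1$. They imply $|X'\otimes X'-Y'\otimes Y'|\le u\,(|X'|+|Y'|)^2$, and Cauchy–Schwarz proves the claim. ∎

*Mean-square convergence of $\Delta$.* Assume only $\langle\|\Delta\|^2\rangle=O(1/\tau)$, and take $\Omega$ of probability one. Near $\Delta=0$, the matrix $\hat B$ is a smooth function of $\Delta$, so $u\le\text{const}\cdot\|\Delta\|$. Furthermore, $Q^{-1}=(1+\Delta)(1+\Delta)^T$ gives $\ell\le2\|\Delta\|+\sqrt{\operatorname{tr}Q}$, and $\langle\operatorname{tr}Q\rangle=n_b$. The claim yields Eq. (4) for averages over all trajectories.

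*Typical trajectories.* Assume only (H1), and take $\Omega=\{\eta\le1/2\}$, which has probability $1-O(1/\tau)$. Then $u\le2\eta$ everywhere and $\ell\le\log2$ on $\Omega$, so the claim applies. This version covers grid bases, for which an unvisited cell leaves the estimator undefined.

## Appendix C: The logarithmic moment in examples

### 1. Polynomial and Fourier bases

Let $D$ be constant and $\int|F|^4dP<\infty$. Suppose that the basis consists of polynomials, or of trigonometric polynomials with a common period lattice. We show that (H2) holds for every $\tau_0>0$.

Write $n=n_b$ and $R(y_1,\dots,y_n)=\det[c_\alpha(y_j)]$. By linear independence, $R$ is a nonzero polynomial or trigonometric polynomial on $\mathbb R^{nd}$. The integral form of the Cauchy–Binet formula reads

$$
\det Q=\frac1{n!\,\tau_0^n}\int_{[0,\tau_0]^n}R(x_{t_1},\dots,x_{t_n})^2\,dt_1\cdots dt_n . \tag{C1}
$$

*Small values of $R$.* There is a $\gamma>0$ such that the integrals of $|R|^{-\gamma}$ over all unit cubes are uniformly bounded. To see this, we may suppose that $R$ is not constant.

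In the polynomial case, choose a direction $w$ on which the highest-degree part of $R$ does not vanish. In the trigonometric case, use coordinates in which the frequencies are integers, and choose an integer vector $w$ whose scalar products with these frequencies are distinct. Factoring in one variable gives

$$
|R(y+sw)|=\kappa\prod_{j=1}^k|\varphi(s)-r_j(y)|,
$$

with $\varphi(s)=s$ or $e^{is}$ respectively. The constants $\kappa>0$ and $k\ge1$ do not depend on $y$.

For $\gamma=1/(2k)$, the arithmetic–geometric mean inequality bounds $|R|^{-\gamma}$ by a constant times $\sum_j|\varphi(s)-r_j|^{-1/2}$. The integral of each term over an interval of fixed length is bounded uniformly in $r_j\in\mathbb C$. Integrating over the transverse directions proves the assertion.

*Force-free motion.* Let $\langle\cdot\rangle_0$ denote the average for $F=0$ with initial law $P$. Restrict Eq. (C1) to the box $t_j\in[(2j-1)h,2jh]$, where $h=\tau_0/(2n)$.

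Given $x_0$, the vector $(x_{t_1},\dots,x_{t_n})$ is Gaussian, with covariance bounded above and below uniformly on this box. Summing over unit cubes bounds $\langle|R|^{-\gamma}\rangle_0$ uniformly in the times. Jensen's inequality on the box then gives

$$
\big\langle(\det Q)^{-\gamma/2}\big\rangle_0<\infty .
$$

*Restoring the force.* We use Girsanov's theorem in the following form [13]. If $\int_0^{\tau_0}|F|^2dt<\infty$ almost surely, the law of the solution of Eq. (1) has a density $e^I$ with respect to force-free motion with the same initial law. Along the solution,

$$
I=\frac14\int_0^{\tau_0}F\cdot D^{-1}F\,dt+\frac1{\sqrt2}\int_0^{\tau_0}F\cdot D^{-1/2}d\xi .
$$

The fourth moment of $F$ ensures that $\langle I^2\rangle<\infty$. By the force-free estimate, $U=(\det Q)^{-\gamma/2}e^{-I}$ has finite mean. Writing $\log_+=\max(\log,0)$, we conclude that

$$
\ell\le\log_+\frac1{\det Q}+n\log_+\operatorname{tr}Q
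\le\frac2\gamma\big(|I|+\sqrt U\big)+n\sqrt{\operatorname{tr}Q}
$$

is square integrable. This is (H2).

### 2. A basis with no negative moments

Take $d=1$, $F=-x$, $D=1$ and the single function $b=e^{-x^4}$. Autocovariances of bounded observables decay exponentially for this process, so (H1) holds. Jensen's inequality gives $0\le-\log\hat B\le2\tau^{-1}\int_0^\tau x_t^4\,dt$, so (H2) holds as well.

The process $x_t-e^{-t}x_0$ is independent of $x_0$. For some $r$, it stays in $[-r,r]$ up to time $\tau$ with positive probability. On this event, and for $x_0>re^\tau$,

$$
\hat B\le\exp\!\big[-2(e^{-\tau}x_0-r)^4\big].
$$

Since $x_0$ is Gaussian, $\langle\hat B^{-s}\rangle=\infty$ for all $s>0$ and all $\tau>0$. Every moment of $|\Delta|$ is thus infinite, while Eq. (4) holds by Appendix A.
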